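# Dimension-Free Interpretability Guarantees for Merlin-Arthur Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Merlin-Arthur classifier bases each decision on a small feature chosen by a prover. Wäldchen et al. (2024) bound the precision of such features in terms of completeness and soundness. Their bound multiplies the soundness error by the Asymmetric Feature Correlation (AFC), which can grow polynomially with the dimension even for independent pixels. We prove a guarantee that does not need the AFC. For features of $k$ pixels and an effective soundness error $\eta\le e^{-k}$, the precision lost beyond the completeness error is at most
$$\eta\,\big(185\,\tau\ln^2(1/\eta)/k\big)^k .$$
Here $\tau$ measures how much a randomly masked data point reveals about the original. It does not depend on the labels, and it is bounded in terms of conditional pairwise correlations. The guarantee covers arbitrary agents, any number of classes and random labels. We show that it is optimal as $\eta\to0$, up to the value of the constant 185.

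## 1 Introduction

An explanation of an automated decision is useful to an auditor only if it can be checked. Interactive classification offers such a check. A cooperative prover, Merlin, reveals part of the input, and a verifier, Arthur, names the class from this part alone. An adversarial prover, Morgana, reveals parts chosen to mislead him. The classifier is *complete* if Merlin usually succeeds and *sound* if Morgana rarely does.

The main theorem of Wäldchen et al. (2024, Theorem 2.11) turns the corresponding error rates $\epsilon_c$ and $\epsilon_s$ into a bound on the average precision of Merlin's features. For two classes with deterministic labels, it reads
$$\mathrm{Pr}_{\mathcal D}(M)\ \ge\ 1-\epsilon_c-\frac{\kappa\alpha^{-1}\epsilon_s}{1-\epsilon_c+\kappa\alpha^{-1}B^{-1}\epsilon_s}.\tag{1}$$
Here $B$ is the class imbalance, $\alpha$ compares Morgana's strength with Merlin's, and $\kappa$ is the AFC. For small features, exhaustive search takes care of $\alpha$. No amount of search helps with $\kappa$. Its general upper bound is the number of features in a data point, which is of order $d^k$ for $k$ out of $d$ pixels. Wäldchen et al. therefore assume that $\kappa=O(1)$.

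In this work, we show that this assumption can fail for very simple data, and that a strong guarantee holds without it. If the pixels are weakly dependent, no strategy of Merlin and Arthur can profit much from a large AFC.

### 1.1 Related Work

Yu et al. (2019) observed that a selector and a classifier can agree on a code of uninformative features. Chang et al. (2019) added an adversary and analysed optimal play for independent features. The bound (1) allows dependent features and suboptimal agents. Turan et al. (2026) apply it class by class to concept encodings, retaining the AFC and deterministic labels. Wäldchen (2023) shows that exploiting the AFC optimally is NP-hard, and notes that this does not yet bound the precision.

Precision can also be estimated directly, provided that features recur in the sample (Dasgupta et al., 2022). Bhattacharjee and von Luxburg (2024) and Bressan et al. (2026) study the sample complexity of related tasks. Our guarantee applies even if no feature occurs twice in the test set.

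Several of our tools are established. The condition defining $\tau$ is a bound on maximal correlation (Rényi, 1959). It is a variant of uniform block factorisation of variance, and its derivation from spectral independence (Anari et al., 2020) is known, see Chen et al. (2021) and Jain et al. (2021). Our main lemma is a moment bound for nonnegative polynomials in the style of Kim and Vu (2000) and Schudy and Sviridenko (2012), who treat independent variables. Its proof combines an expansion by overlaps, as in Janson et al. (2004), with the moment doubling used for Poincaré inequalities (Aida and Stroock, 1994). We apply the expansion to a random mask, whose entries are independent even when the pixels are not.

### 1.2 Contribution

1. We bound the precision without the AFC, and with no explicit dependence on the dimension, the alphabet or the class imbalance (Theorem 2.6). The theorem also contains a slightly stronger form of (1), so it is never weaker.
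2. We allow any number of classes and random labels. Wäldchen et al. left both extensions open.
3. We prove a lower bound with the same dependence on the feature size, the parameter $\tau$ and the soundness error (Theorem 2.7).
4. We extend the guarantee to data with global latent factors and to data that is weakly dependent only within each class (Section 2.5).

## 2 Theoretical Framework

A *data space* is a distribution $\mathcal D$ of pairs $(x,c)$, where $x\in\Sigma^d$ for a countable alphabet $\Sigma$ and $c$ is one of $C\ge2$ classes of positive probability. The class need not be a function of $x$. We call the entries of $x$ pixels, although they may be patches, sentences or concepts.

We identify $x$ with the set $\{(i,x_i):i\in[d]\}$. A *feature* is a subset of such a set, and $x_S=\{(i,x_i):i\in S\}$. A *feature selector* maps each $x$ to a feature contained in $x$. A *feature classifier* maps each feature to a class or abstains. Throughout, selectors return at most $k\ge1$ pixels.

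### 2.1 Precision and Mutual Information

**Definition 2.1 (Average Precision).** For a feature selector $M$, let
$$\mathrm{Pr}_{\mathcal D}(M)=\mathbb E_{(y,l)\sim\mathcal D}\Big[\mathbb P_{(x,c)\sim\mathcal D}[\,c=l\mid M(y)\subseteq x\,]\Big].$$

With $\delta=1-\mathrm{Pr}_{\mathcal D}(M)$ and the binary entropy $H_b$, the inequalities of Fano and Jensen give
$$H(c)-\mathbb E_y\,H(c\mid M(y)\subseteq x)\ \ge\ H(c)-H_b(\delta)-\delta\log(C-1).$$
The left side is the average mutual information of Wäldchen et al. It therefore suffices to bound the precision.

### 2.2 Merlin-Arthur Classification

Arthur is a feature classifier $A$ and Merlin is a selector $M$. Morgana has one selector $\widehat M_l$ for each target class $l$. For a set $F$ of features, let $F^*$ be the set of points containing a member of $F$. Merlin's successful features for class $l$ are
$$F_l=\{z:\ A(z)=l,\ \mathbb P[c=l,\,M(x)=z]>0\}.$$
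The following definitions are those of Wäldchen et al., with the opposite class replaced by the event $c\ne l$. Ratios that condition on a null event are omitted.

**Definition 2.2 (Relative Success Rate and AFC).**
$$\alpha=\min_l\frac{\mathbb P[A(\widehat M_l(x))=l\mid c\ne l,\ x\in F_l^*]}{\mathbb P[A(M(x))=l\mid c=l,\ x\in F_l^*]},$$
$$\kappa=\max_l\,\sup_F\ \mathbb E_y\left[\max_{z\in F,\ z\subseteq y}\frac{\mathbb P[z\subseteq x\mid c\ne l,\ x\in F^*]}{\mathbb P[z\subseteq x\mid c=l,\ x\in F^*]}\right],$$
where $y$ has the law of $x$ given $c=l$ and $x\in F^*$.

Independence of the pixels does not control the AFC.

**Example 2.3.** Let $k,n\ge2$. Take a fair sign $x_0$ and $k-1$ blocks of $n$ bits, all independent, where each bit is one with probability $1/n$. Set $c=-x_0$ if all bits are one, and $c=x_0$ otherwise. Let $F$ consist of the features that show $x_0=1$ and a single one from each block.

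The only point of $F^*$ in class $-1$ contains every $z\in F$. Each block contains a one with probability at least $1/2$, so $\mathbb P[z\subseteq x\mid c=1,\,x\in F^*]\le(2/n)^{k-1}$. Hence $\kappa\ge(n/2)^{k-1}$. For fixed $\alpha$ and fixed positive error rates, (1) becomes vacuous as $n$ grows.

### 2.3 Redundancy

Our parameter describes how sparse a random mask must be to leave every statistic of the data point uncertain. For a distribution $\mu$ on $\Sigma^d$ and a feature $g$, write $\mu(g)=\mathbb P_\mu[g\subseteq x]$. If $\mu(g)>0$, we write $\mathbb E_g$ and $\operatorname{Var}_g$ for expectation and variance conditioned on $g\subseteq x$.

**Definition 2.4 (Redundancy).** Let $\tau\ge2$. Let $R\subseteq[d]$ contain each index independently with probability $1/\tau$, independently of $x$. We say that $\mu$ has *redundancy at most $\tau$* if
$$\operatorname{Var}_g f(x)\ \le\ 2\,\mathbb E_g\big[\operatorname{Var}_g(f(x)\mid x_R)\big]\tag{2}$$
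for all bounded $f$ and all features $g$ with $|g|<k$ and $\mu(g)>0$.

Redundancy is controlled by ordinary correlations. For $\lambda\ge1$, call $\mu$ *$\lambda$-spectrally independent* if
$$\operatorname{Var}_g\Big(\sum_i f_i(x_i)\Big)\le\lambda\sum_i\operatorname{Var}_g f_i(x_i)$$
for all bounded $f_i$ and all $g$, of any size, with $\mu(g)>0$. For binary pixels, this says that every conditional correlation matrix has eigenvalues at most $\lambda$.

**Lemma 2.5.** *A $\lambda$-spectrally independent distribution has redundancy at most $2\lambda$.*

Appendix A.1 includes the known argument. Every distribution admits $\tau=2d$, by Cauchy-Schwarz. Independent pixels admit $\tau=2$. Many dependent models also have $\lambda$ bounded independently of $d$, for example the hard-core model in its uniqueness regime (Anari et al., 2020).

### 2.4 The Main Bound

**Theorem 2.6.** *Let $\mathcal D$ be a data space with AFC $\kappa$, in which the law of $x$ has redundancy at most $\tau$. Let the agents have relative success rate $\alpha>0$ and satisfy*

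1. *Completeness:* $\ \min_l\mathbb P[A(M(x))=l\mid c=l]\ge1-\epsilon_c>0$,
2. *Soundness:* $\ \sum_l\mathbb P[c\ne l,\ A(\widehat M_l(x))=l]\le\epsilon_s$.

*Put $\eta=\epsilon_s/(\alpha(1-\epsilon_c))$. If $0<\eta\le1$, then*
$$\mathrm{Pr}_{\mathcal D}(M)\ \ge\ 1-\epsilon_c-\eta\left(185\,\tau\max\Big\{k,\ \frac{\ln^2(1/\eta)}{k}\Big\}\right)^{k}.\tag{3}$$
*Moreover, for every value of $\eta$,*
$$\mathrm{Pr}_{\mathcal D}(M)\ \ge\ 1-\epsilon_c-\sqrt{(3k\tau)^k\,\eta},\tag{4}$$
$$\mathrm{Pr}_{\mathcal D}(M)\ \ge\ \frac{(1-\epsilon_c)^2}{1-\epsilon_c+\kappa\eta}.\tag{5}$$
*If Morgana searches all features of size at most $k$, these bounds also hold with $\eta=\epsilon_s$.*

The proof is in Appendices A.2 and A.3. To see the idea, draw a point, keep Merlin's feature and resample the rest. The density $W$ of the resulting distribution is a nonnegative polynomial of degree $k$ in the pixel indicators. Apart from the completeness error, precision is lost only through the mass that $W$ puts on the small set where Arthur can be fooled. Merlin can show only what is present in the input, so all conditional partial sums of $W$ have mean at most one. We show that this fact and (2) bound all moments of $W$.

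The theorem contains (1). For two classes, take $\widehat M_l=\widehat M$. The class-wise soundness condition of Wäldchen et al. then implies ours, and the right side of (5) equals
$$1-\epsilon_c-\frac{\kappa\alpha^{-1}\epsilon_s}{1-\epsilon_c+\kappa\eta},\qquad\text{where }\ \kappa\eta\ge\kappa\alpha^{-1}B^{-1}\epsilon_s .$$

The main gain lies in (3), which replaces $\kappa$ by $\tau^k$ times a logarithmic factor. In Example 2.3 it holds with $\tau=2$ for every $n$. The bound (4) has smaller constants. For one out of arbitrarily many independent patches and $\eta=10^{-3}$, it gives a precision of at least $0.92-\epsilon_c$.

The dependence of (3) on $\tau$, $k$ and $\eta$ cannot be improved, even in the original setting of (1).

**Theorem 2.7 (Tightness).** *Let $k\ge1$ and $\tau\ge20$. There are arbitrarily small $\epsilon>0$ for which the following exist: a data space with binary pixels, two deterministic classes and redundancy at most $\tau$, and agents with an exhaustive Morgana, $\epsilon_c=2\epsilon$ and $\epsilon_s=\epsilon$, such that*
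$$\mathrm{Pr}_{\mathcal D}(M)\ \le\ 1-\epsilon\left(\frac{\tau\ln^2(1/\epsilon)}{28000\,k}\right)^{k}.$$

The construction is given in Appendix A.4.

### 2.5 Data with Global Structure

A latent factor that affects all pixels can make the redundancy as large as order $d$. We give two extensions for this case and prove them in Appendix A.5.

**Corollary 2.8.** *Suppose that $\mu$ has redundancy at most $\tau$ and that, for some $\Gamma\ge1$ and all features $z$,*
$$\Gamma^{-|z|}\mu(z)\le\mathbb P_{\mathcal D}[z\subseteq x]\le\Gamma^{|z|}\mu(z).$$
*Then (3) and (4) hold for $\mathcal D$ with $\Gamma^3\tau$ in place of $\tau$, whatever the redundancy of $\mathcal D$ itself.*

For instance, let the pixels be independent given a latent variable that changes each pixel probability by a factor of at most $\Gamma$ from a fixed reference value. Then the bounds hold with $2\Gamma^3$ in place of $\tau$.

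The global factor may also be the class itself, with unbounded influence. Merlin can then attach misleading pixels to an informative feature. To see this, take two equally likely classes and pixels that are independent given the class. Let $x_0=c$ with probability $1-\epsilon$. Let $n$ further bits be one with probability $\epsilon^2$ in class $1$ and $1-\epsilon^2$ in class $-1$. Arthur answers $x_0$ if he sees it and abstains otherwise. Merlin shows $x_0$ and, if possible, a bit that favours the class $-x_0$. Both errors equal $\epsilon$, but Bayes' rule gives $\mathrm{Pr}_{\mathcal D}(M)\le2\epsilon+(1-\epsilon^2)^n$.

Merlin's features must nevertheless *contain* precise ones. Let $M^\circ(x)$ be a subset of $M(x)$ with the highest precision for the class $A(M(x))$. If Arthur abstains, let $M^\circ(x)=M(x)$.

**Theorem 2.9.** *Suppose that there are two classes and that each class-conditional law of $x$ has redundancy at most $\tau$. Let the agents and $\eta>0$ be as in Theorem 2.6, and put $t=(3k\tau)^k\eta$. Then*
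$$\mathrm{Pr}_{\mathcal D}(M^\circ)\ \ge\ 1-\epsilon_c-t\ln(1+1/t).$$

## 3 Discussion and Limitations

Wäldchen et al. conjectured that a large AFC is computationally hard to exploit. On data of bounded redundancy, Theorem 2.6 limits what even unbounded agents can gain from it. Since redundancy does not involve the labels, one bound on it serves every classification task on the same inputs. This includes audits in which the labels are the decisions of the audited party.

Redundancy remains a property of an unknown distribution, and we give no method to certify it from samples. We do not claim that it is small for natural images. It can be large while $\kappa$ is small, which is why Theorem 2.6 retains (5).

The new bounds are useful for features made of few pixels or patches. Theorem 2.7 shows that the exponent $k$ is unavoidable. The constants are not optimised. When exhaustive search, with $O(d^k)$ calls to Arthur per point, is too expensive, the bounds still depend on $\alpha$.

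## 4 Conclusion

Completeness and soundness can guarantee informative features without a bound on the Asymmetric Feature Correlation. For data of redundancy at most $\tau$, with $\tau\ge20$, the worst-case cost in precision of a small soundness error $\eta$ is $\eta\,(\Theta(\tau\ln^2(1/\eta)/k))^k$. The upper bound holds in every dimension, for any number of classes and for random labels.

# Supplementary Material

## A Theoretical Details

### A.1 Redundancy and Correlation

*Proof of Lemma 2.5.* Spectral independence is preserved under conditioning on features, so we may take $g=\varnothing$. For $f_i=\mathbb E[f\mid x_i]$, Cauchy-Schwarz gives
$$\sum_i\operatorname{Var}f_i=\operatorname{Cov}\Big(f,\sum_if_i\Big)\le\Big(\operatorname{Var}f\cdot\lambda\sum_i\operatorname{Var}f_i\Big)^{1/2}.$$
Hence $\sum_i\operatorname{Var}f_i\le\lambda\operatorname{Var}f$. Put $v(S)=\mathbb E\operatorname{Var}(f\mid x_S)$. The same inequality conditioned on $x_S$ yields
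$$\sum_{i\notin S}\big(v(S)-v(S\cup\{i\})\big)\le\lambda v(S).$$
Let $\phi(p)=\mathbb E\,v(R)$, where $R$ contains each index independently with probability $p$. Then
$$-\phi'(p)=\frac1{1-p}\,\mathbb E\sum_{i\notin R}\big(v(R)-v(R\cup\{i\})\big)\le\frac{\lambda\,\phi(p)}{1-p}.$$
Integration gives
$$\phi(p)\ge(1-p)^\lambda\operatorname{Var}f\ge(1-\lambda p)\operatorname{Var}f.\tag{6}$$
Now take $p=1/(2\lambda)$. ∎

### A.2 The Moment Lemma

Let $w\ge0$ be a weight function on the features $z$ with $|z|\le k$ and $\mu(z)>0$. Set
$$W_g(x)=\sum_{z\supseteq g}w(z)\,\mathbf 1[z\subseteq x],\qquad W=W_\varnothing .$$
We call $W$ a *load* for $\mu$ if $\mathbb E_gW_g\le1$ whenever $\mu(g)>0$. This forces $w\le1$, so a load is bounded.

**Lemma A.1.** *Let $\mu$ have redundancy at most $\tau$, and let $W$ be a load for $\mu$. Let $\mu(g)>0$ and $r=k-|g|\ge0$. Then*

*(i) $\mathbb E_gW_g^2\le(3k\tau)^r\,\mathbb E_gW_g$,*

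*(ii) $\mathbb E_gW_g^q\le(17q^2k\tau)^{rq}\,\mathbb E_gW_g$ for every $q\in\{1,2,4,\dots\}$ with $q\ge\ln k$.*

*Proof.* We prove each part by induction on $r$. For $r=0$, the function $W_g$ equals the constant $w(g)\le1$ on $\{g\subseteq x\}$, and both claims hold.

Let $r\ge1$, so that (2) applies to $g$. Write $V=W_g$ and $m=\mathbb E_gV\le1$. Let $\mathcal H_j$ be the set of features $h\supseteq g$ with $|h|=|g|+j$ and $\mu(h)>0$. Each $z\supseteq g$ of size at most $k$ contains at most $\binom rj$ of them, so
$$\sum_{h\in\mathcal H_j}\mathbb E_gW_h\le\binom rj m.\tag{7}$$
Since $W_h$ vanishes unless $h\subseteq x$, the induction hypothesis for $h$ also holds with $\mathbb E_g$ in place of $\mathbb E_h$ on both sides.

We estimate $V$ from the masked point by
$$\widehat V=\sum_{z\supseteq g}w(z)\,\tau^{|z\setminus g|}\,\mathbf 1[z\setminus g\subseteq x_R].$$
This is a function of $x_R$. Fix $x\supseteq g$ in the support of $\mu$, and put $a_t=w(g\cup t)$ for $t\subseteq x\setminus g$ with $|t|\le r$. Averaging over $R$ alone gives, for every integer $p\ge1$,
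$$\mathbb E_R\widehat V^{\,p}=\sum_{t_1,\dots,t_p}\ \prod_{i=1}^p a_{t_i}\,\tau^{|t_i\cap(t_1\cup\dots\cup t_{i-1})|}.\tag{8}$$
In particular, $\mathbb E_R\widehat V=V$. For every $v\subseteq x\setminus g$, the binomial theorem gives
$$\sum_ta_t\,\tau^{|t\cap v|}=\sum_{u\subseteq v}(\tau-1)^{|u|}\,W_{g\cup u}(x).\tag{9}$$

*Part (i).* By (8) and (9) with $p=2$,
$$\mathbb E_R(\widehat V-V)^2=\sum_{j=1}^r(\tau-1)^j\sum_{h\in\mathcal H_j}W_h^2 .$$
Conditional expectation minimises the squared error, so (2) implies $\operatorname{Var}_gV\le2\,\mathbb E_g(\widehat V-V)^2$. Put $G=3k\tau\ge6$. The induction hypothesis and (7) yield
$$\mathbb E_gV^2\le m^2+2m\sum_{j=1}^r\binom rj\tau^jG^{r-j}\le m\big(1+2(e^{1/3}-1)G^r\big)\le mG^r,$$
where the last step uses $2(e^{1/3}-1)<4/5$.

*Part (ii).* All norms below are taken conditionally on $g\subseteq x$. Define
$$\Delta=\sum_{j=1}^r\frac{(qk\tau)^j}{j!}\max_{h\in\mathcal H_j}W_h,\qquad\delta=\|\Delta\|_q .$$
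If $|v|\le qk$, the right side of (9) is at most $V+\Delta$. Summing (8) over $t_p,t_{p-1},\dots,t_1$ in this order, we obtain $\mathbb E_R\widehat V^{\,p}\le(V+\Delta)^p$ for $p\le q$.

Let $p\le q$ be even. Jensen's inequality gives $\mathbb E_R\widehat V^{\,p/2}\ge V^{p/2}$, and therefore
$$\mathbb E_R\big(\widehat V^{\,p/2}-V^{p/2}\big)^2\le(V+\Delta)^p-V^p .$$
We apply (2) to $f=V^{p/2}$ and then use Minkowski's inequality:
$$\|V\|_p^p\le\|V\|_{p/2}^p+2\Big[\big(\|V\|_p+\delta\big)^p-\|V\|_p^p\Big].$$
If $\|V\|_p\ge5p\delta$, the bracket is at most $(e^{1/5}-1)\|V\|_p^p\le\frac14\|V\|_p^p$. Thus in every case
$$\|V\|_p\le\max\big\{2^{1/p}\|V\|_{p/2},\ 5p\delta\big\}.$$
Starting from $\|V\|_1=m$ and doubling $p$, we arrive at
$$\|V\|_q\le\max\big\{2^{1-1/q}m,\ 5q\delta\big\}.\tag{10}$$

It remains to bound $\delta$. Put $G=17q^2k\tau$. By the induction hypothesis and (7),
$$\Big\|\max_{h\in\mathcal H_j}W_h\Big\|_q^q\le\sum_{h\in\mathcal H_j}\mathbb E_gW_h^q\le G^{(r-j)q}\,k^j\,m .$$
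Since $k^{1/q}\le e$ and $eqk\tau/G\le1/(6q)$,
$$\delta\le G^rm^{1/q}\sum_{j\ge1}\frac{(eqk\tau/G)^j}{j!}\le G^rm^{1/q}\big(e^{1/(6q)}-1\big)\le\frac{G^rm^{1/q}}{5q}.$$
Both terms in (10) are therefore at most $G^rm^{1/q}$. ∎

### A.3 Proof of the Main Bound

*Proof of Theorem 2.6.*

**Step 1: The set on which Arthur can be fooled.** Let $E_l$ be the event $\{c\ne l,\ x\in F_l^*\}$, and put $e_l=\mathbb P[E_l]$ and $E=\bigcup_lE_l$.

If $c=l=A(M(x))$, then almost surely $x\in F_l^*$. The denominators in the definition of $\alpha$ are thus at least $1-\epsilon_c$. It follows that
$$\mathbb P[c\ne l,\ A(\widehat M_l(x))=l]\ge\alpha(1-\epsilon_c)\,e_l .$$
For an exhaustive Morgana, the left side is also at least $e_l$. With either choice of $\eta$, soundness gives
$$\mathbb P[E]\le\sum_le_l\le\eta.\tag{11}$$

**Step 2: Merlin's load.** Let $w(z)=\mathbb P[M(x)=z]/\mathbb P[z\subseteq x]$. Since $M(x)\subseteq x$,
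$$\mathbb E_gW_g=\frac{\mathbb P[g\subseteq M(x)]}{\mathbb P[g\subseteq x]}\le1 .$$
So $W$ is a load for the law of $x$. By Definition 2.1,
$$1-\mathrm{Pr}_{\mathcal D}(M)=\sum_l\sum_z\mathbb P[c=l,\,M(x)=z]\ \mathbb P[c\ne l\mid z\subseteq x].$$
The terms with $A(z)\ne l$ sum to at most $\epsilon_c$. Every other nonzero term has $z\in F_l$, and then $\{c\ne l,\ z\subseteq x\}\subseteq E$. Hence
$$1-\mathrm{Pr}_{\mathcal D}(M)-\epsilon_c\le\sum_z\mathbb P[M(x)=z]\ \mathbb P[E\mid z\subseteq x]=\mathbb E[W\mathbf 1_E]\le\|W\|_q\,\eta^{1-1/q}\tag{12}$$
for every $q\ge1$, by Hölder's inequality and (11).

**Step 3: The bounds (3) and (4).** The choice $q=2$ and Lemma A.1(i) give (4).

For (3), put $s=\max\{1,\ln(1/\eta)/k\}$. The error term in (3) is $\eta(185\tau ks^2)^k$. If $s<\ln k$, this is at least $e^{-sk}k^k\ge1$, and there is nothing to prove. Otherwise, let $q$ be the power of two in $[s,2s)$. Then $\eta^{-1/q}\le e^k$, and Lemma A.1(ii) bounds the right side of (12) by $\eta(68e\,\tau ks^2)^k$. Finally, $68e<185$.

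**Step 4: The bound (5).** Define the odds against class $l$ by
$$o_l(z)=\frac{\mathbb P[c\ne l,\ z\subseteq x]}{\mathbb P[c=l,\ z\subseteq x]}.$$
Let $T$ be the event $\{A(M(x))=c\}$, and let $O=o_c(M(x))$. Put $b_l=\mathbb P[c=l,\ x\in F_l^*]$.

If $e_l>0$, the ratio in the definition of $\kappa$ for $F=F_l$ equals $o_l(z)b_l/e_l$. Therefore
$$\mathbb E\big[O\,\mathbf 1_T\,\mathbf 1[c=l]\big]\le b_l\,\mathbb E\Big[\max_{z\in F_l,\ z\subseteq x}o_l(z)\ \Big|\ c=l,\ x\in F_l^*\Big]\le\kappa e_l .$$
If $e_l=0$, the left side vanishes. So $\mathbb E[O\mathbf 1_T]\le\kappa\eta$ by (11). Cauchy-Schwarz now gives
$$\mathrm{Pr}_{\mathcal D}(M)\ge\mathbb E\Big[\frac{\mathbf 1_T}{1+O}\Big]\ge\frac{\mathbb P[T]^2}{\mathbb P[T]+\kappa\eta}.$$
The right side increases with $\mathbb P[T]$, which is at least $1-\epsilon_c$. ∎

### A.4 Tightness

*Proof of Theorem 2.7.* Like the fish-and-fruit example of Wäldchen et al., our construction concentrates many features in rare points of the wrong class. We let the number of features vary gradually, so that a sparse mask reveals little about it.

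**The data space.** Let $\sigma=\sqrt{\tau/128}$, let $m$ be a large integer and put $n=8m$. Draw a fair sign $x_0$ and, independently, a number $u\in[1,2\sqrt m]$ with density proportional to $u^{-2k-2}e^{-u/\sigma}$.

If $x_0=-1$, the bits $x_1,\dots,x_n$ are all zero. If $x_0=1$, they are independent given $u$, and each is one with probability $u^2/n\le1/2$. Let $N=\sum_{i\ge1}x_i$. The class is $1$ if $x_0=1$ and $N<m$, and $-1$ otherwise. Put $\epsilon=\mathbb P[N\ge m]$.

Any density that is a nonincreasing multiple of the density $(2k+1)u^{-2k-2}$ on $[1,\infty)$ is stochastically dominated by it. Every such density therefore satisfies
$$\mathbb E u^2\le3,\qquad\mathbb E u^{2k}\le2k+1.\tag{13}$$

**Redundancy.** Put $p=1/\tau$ and condition throughout on a feature $g$ with $|g|<k$. The squared maximal correlation
$$\rho^2(X;Y)=\sup_f\frac{\operatorname{Var}\mathbb E[f(X)\mid Y]}{\operatorname{Var}f(X)}$$
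is symmetric in $X$ and $Y$, since an operator and its adjoint have the same norm. Condition (2) says that $\rho^2(x;x_R)\le1/2$. It thus suffices to show $\operatorname{Var}\mathbb E[\psi\mid x]\le1/2$ for every $\psi=\psi(x_R)$ of variance one. By the law of total variance,
$$\operatorname{Var}\mathbb E[\psi\mid x]=\operatorname{Var}\mathbb E[\psi\mid x_0]+\mathbb E\operatorname{Var}\big(\mathbb E[\psi\mid x_0,u]\ \big|\ x_0\big)+\mathbb E\operatorname{Var}\big(\mathbb E[\psi\mid x]\ \big|\ x_0,u\big).$$

*The first term* vanishes unless $g$ consists only of zero bits. In that case let $P_\pm$ be the laws of $x_R$ given $x_0=\pm1$, and let $P$ be their mixture. Since $x_0$ is binary,
$$\rho^2(x_0;x_R)=1-\sum_y\frac{P_+(y)P_-(y)}{P(y)}\le1-\sum_y\min\{P_+(y),P_-(y)\}.$$
The right side is the total variation distance between $P_+$ and $P_-$. If we use the same $R$ for both, the masked points differ only when $R$ contains the index $0$ or the index of a one. By (13), which applies to the conditional density of $u$, this has probability at most $4p$. So the first term is at most $4p$.

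*The second term* receives a contribution only from $x_0=1$. Suppose that $g$ contains $j$ one-bits and $j'$ zero-bits. Given $x_0=1$, the density $\varphi$ of $u$ is proportional to
$$u^{2j-2k-2}(1-u^2/n)^{j'}e^{-u/\sigma}.$$
Since $j<k$, we have $\varphi\le-\sigma\varphi'$. Let $\gamma(u)$ be $\mathbb E[\psi\mid x_0=1,u]$ minus its value at $u=1$. Integration by parts, as in Bobkov and Ledoux (1997), gives
$$\int\gamma^2\varphi\le-\sigma\int\gamma^2\varphi'\le2\sigma\int\gamma\gamma'\varphi .$$
Hence $\int\gamma^2\varphi\le4\sigma^2\int(\gamma')^2\varphi$ by Cauchy-Schwarz.

One revealed bit has Fisher information at most $4/(n-u^2)\le8/n$ about $u$, so $x_R$ has Fisher information at most $8p$. The Cramér-Rao inequality gives $\gamma'(u)^2\le8p\operatorname{Var}(\psi\mid x_0=1,u)$. The second term is therefore at most $32\sigma^2p=1/4$.

*The third term* is at most $p$. Indeed, the pixels are independent given $(x_0,u)$, so (6) with $\lambda=1$ bounds the conditional value of $\rho^2(x;x_R)$ by $p$.

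The three terms sum to at most $5/\tau+1/4\le1/2$, as required.

**The agents.** Merlin shows the first $k$ one-bits if $N\ge k$, and shows $x_0$ otherwise. Arthur answers $1$ when shown $k$ one-bits, answers $x_0$ when shown $x_0$ alone, and abstains otherwise. Merlin fails exactly when $N\ge m$, and an exhaustive Morgana succeeds exactly then. Class $-1$ has probability at least $1/2$, so we may take $\epsilon_c=2\epsilon$ and $\epsilon_s=\epsilon$.

**The size of $\epsilon$.** Markov's inequality and (13) give $\epsilon\le3/m$, so $\epsilon\to0$ as $m\to\infty$. If $x_0=1$, $u\ge\sqrt{2m}$ and $m\ge4$, then $N\ge m$ with probability at least $1/2$, by Chebyshev's inequality. The normalising constant of the density of $u$ is at most one, so
$$\epsilon\ge\tfrac14\,(2-\sqrt2)\sqrt m\,(2\sqrt m)^{-2k-2}e^{-2\sqrt m/\sigma}.$$
For large $m$ this gives $\ln(1/\epsilon)\le3\sqrt m/\sigma$, that is,
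$$m\ge\tau\ln^2(1/\epsilon)/1152.\tag{14}$$

**Precision.** Let $z$ consist of $k$ one-bits, and write $(N)_k=N(N-1)\cdots(N-k+1)$. By (13), $\mathbb E(N)_k\le(2k+1)/2\le2^k$. The bits are exchangeable, so for $m\ge2k$,
$$\mathbb P[c=-1\mid z\subseteq x]=\frac{\mathbb E\big[(N)_k\,\mathbf 1[N\ge m]\big]}{\mathbb E(N)_k}\ge\Big(\frac m4\Big)^k\epsilon .$$
Given $x_0=1$, the count $N$ stochastically dominates $\mathrm{Bin}(n,1/n)$, which equals $k$ with probability tending to $1/(e\,k!)$. Thus $\mathbb P[k\le N<m]\ge1/(6\,k!)\ge(6k)^{-k}$ for large $m$. On this event the class is $1$ and Merlin shows $k$ one-bits. Hence
$$1-\mathrm{Pr}_{\mathcal D}(M)\ge\Big(\frac m{24k}\Big)^k\epsilon .$$
Inserting (14) and using $24\cdot1152<28000$ completes the proof. ∎

### A.5 Global Structure

*Proof of Corollary 2.8.* We compare moments term by term, as Hązła and Holenstein (2015) do for almost independent variables. Let $W$ be Merlin's load from Step 2 of Appendix A.3. For $|g|\le k$,
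$$\sum_{z\supseteq g}w(z)\mu(z)\le\Gamma^k\,\mathbb P_{\mathcal D}[g\subseteq M(x)]\le\Gamma^{2k}\mu(g).$$
So $\Gamma^{-2k}W$ is a load for $\mu$. For an integer $q$, the function $W^q$ is a nonnegative combination of indicators of features with at most $qk$ pixels. Hence $\|W\|_{L^q(\mathcal D)}\le\Gamma^k\|W\|_{L^q(\mu)}$. The norm bounds that Lemma A.1 supplies in Step 3 thus hold with an additional factor $\Gamma^{3k}$. ∎

*Proof of Theorem 2.9.* The idea is that features without a precise subset form a spread family, in a sense analogous to Frankston et al. (2021).

Fix a class $l$ and $u>0$. Let $\mu$ be the law of $x$ given $c\ne l$. With the odds $o_l$ from Step 4, let $K$ be the set of $z\in F_l$ such that $o_l(g)\ge u$ for all $g\subseteq z$. Define
$$w(z)=u\,\frac{\mathbb P[c=l,\ M(x)=z]}{\mathbb P[c\ne l,\ z\subseteq x]}\quad\text{for }z\in K,$$
and $w(z)=0$ otherwise. If $g$ lies in no member of $K$, then $W_g=0$. Otherwise, under $\mu$,
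$$\mathbb E_gW_g=u\,\frac{\mathbb P[c=l,\ g\subseteq M(x),\ M(x)\in K]}{\mathbb P[c\ne l,\ g\subseteq x]}\le\frac u{o_l(g)}\le1 .$$
So $W$ is a load for $\mu$. It vanishes outside $F_l^*$. Cauchy-Schwarz and Lemma A.1(i) give
$$(\mathbb E_\mu W)^2\le\mathbb E_\mu W^2\cdot\mathbb P_\mu[F_l^*]\le(3k\tau)^k\,\mathbb E_\mu W\cdot\mathbb P_\mu[F_l^*].$$
Thus $\mathbb E_\mu W\le(3k\tau)^k\,\mathbb P_\mu[F_l^*]$. Multiplying by $\mathbb P[c\ne l]$, we obtain
$$u\,\mathbb P[c=l,\ M(x)\in K]\le(3k\tau)^ke_l .$$

Let $T=\{A(M(x))=c\}$ and $O^\circ=o_c(M^\circ(x))$. On $T$, the value $O^\circ$ is the minimum of $o_c(g)$ over $g\subseteq M(x)$. Summing over $l$ and using (11), we get $\mathbb P[T,\ O^\circ\ge u]\le t/u$. Therefore
$$1-\mathrm{Pr}_{\mathcal D}(M^\circ)\le\epsilon_c+\mathbb E\Big[\mathbf 1_T\frac{O^\circ}{1+O^\circ}\Big]\le\epsilon_c+\int_0^\infty\frac{\min\{1,t/u\}}{(1+u)^2}\,du=\epsilon_c+t\ln(1+1/t).\qquad∎$$
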